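# Linear-Fractional Rigidity of a Cyclic Algorithm for the Multiple-Sets Split Common Fixed Point Problem without Prior Knowledge of Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cyclic viscosity algorithm of Gupta, Postolache, Nandal and Chugh solves the multiple-sets split common fixed point problem for demicontractive operators without using the norm of the linear operator $A$. Its step still makes sense when $A$ is replaced by a nonlinear map $F$ and $A^*$ by $F'(x)^*$. We determine when convergence survives. Let $F$ be differentiable on an open convex subset of a Hilbert space, with range not contained in a line, and let the iterates be projected onto a closed convex subset of the domain. Then the algorithm solves every consistent problem if and only if $F$ is linear-fractional and its denominator varies by a factor of at most $2$. A corrected step converges strongly for every linear-fractional map. The special role of these maps does not depend on the algorithm. For an analytic map between Euclidean spaces with range not contained in a line, residual $\varepsilon$ on a compact convex body can be reached with $O(\log(1/\varepsilon))$ operator evaluations if the map is linear-fractional. Otherwise every randomized method needs at least $c\,\varepsilon^{-1/2}$ evaluations in the worst case.

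**Keywords:** demicontractive operators; nonlinear split common fixed point problem; self-adaptive step size; linear-fractional map; oracle complexity

**MSC:** 47H09; 47H10; 47J25; 90C60

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] couples convex constraints in two spaces through a bounded linear operator $A$. It was extended to several sets in [2], to fixed point sets in [3] and to demicontractive operators in [4]. The early algorithms need $\|A\|$. López et al. [5] and Cui and Wang [6] removed this requirement by computing the step size from the current residual. In 2021, Gupta et al. [7] combined such a step with a cyclic order and a viscosity term, and obtained strong convergence for two finite families of demicontractive operators.

Once $\|A\|$ has left the algorithm, linearity is no longer needed to write the algorithm down. It is natural to ask whether linearity is needed for convergence. Let $H_1,H_2$ be real Hilbert spaces, let $D\subset H_1$ be open and convex, let $C\subset D$ be closed and convex, and let $F:D\to H_2$. Given demicontractive operators $U,S_1,\dots,S_N$ on $H_1$ and $T_1,\dots,T_M$ on $H_2$, we seek

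$$z\in C\cap \operatorname{Fix}(U)\cap\bigcap_{i=1}^N \operatorname{Fix}(S_i)\quad\text{with}\quad F(z)\in\bigcap_{j=1}^M \operatorname{Fix}(T_j). \tag{1}$$

The solution set is denoted by $\Gamma$. Fix $\theta\in(0,2)$ and bounded linear operators $B(x):H_1\to H_2$ for $x\in D$. The natural choice is $B(x)=F'(x)$. Starting from $x_1\in C$, define

$$\begin{cases}
r_n=(I-T_n)F(x_n),\qquad w_n=B(x_n)^*r_n,\\[2pt]
a_n=x_n-\theta\,\dfrac{(1-\mu_n)\|r_n\|^2}{2\|w_n\|^2}\,w_n\qquad(a_n=x_n\text{ if }w_n=0),\\[6pt]
y_n=\alpha_ng(x_n)+(1-\alpha_n)U_{\lambda_n}a_n,\\[2pt]
x_{n+1}=P_C\big((1-\beta_n)y_n+\beta_nS_ny_n\big).
\end{cases}\tag{2}$$

The operators $S_n$ and $T_n$ are taken cyclically, $\mu_n$ is the constant of $T_n$, and $U_\lambda=(1-\lambda)I+\lambda U$. The projection $P_C$ keeps the iterates in the domain of $F$. For $F=B(x)=A$, $C=D=H_1$ and $\theta=1$, this is the algorithm of [7]. Our question is the following.

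*For which maps $F$ does algorithm (2) solve every consistent problem (1)?*

Nonlinear split feasibility problems were studied in [8,9]. There, convergence to a solution rests on a convexity assumption on the proximity function, or only stationary points are obtained. For equations $F(x)=b$, Hanke et al. [10] proved convergence of the Landweber iteration under the tangential cone condition, and Leitão and Svaiter [11] treated cyclic self-adaptive steps under a condition of the same type. These are sufficient conditions. We know of no earlier characterization.

In this paper we answer the question for maps whose range is not contained in a line.

- If $F$ is continuous and (2) solves every problem, then $F$ is linear-fractional and $B(x)$ is a positive multiple of $F'(x)$ (Theorem 1).
- For $B=F'$, the exact condition is that $F$ is linear-fractional and its denominator varies by a factor of at most $2/\theta$ (Theorem 2).
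- One extra term in $w_n$ gives strong convergence for every linear-fractional map (Theorem 3).
- For analytic maps in finite dimensions, linear-fractional maps are exactly those for which some method has logarithmic complexity (Theorem 4).

The geometry behind Theorem 1 is classical. Under various nondegeneracy assumptions, maps that preserve segments are projective; see [12,13]. The proportionality relation (9) below is a vector form of the description of pseudolinear functions by Chew and Choo [14]. We prove the version that we need, since we assume neither injectivity nor differentiability and must also identify $B$. Theorem 4 uses the center-of-gravity method and the device of hidden bumps, both familiar from [15].

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence and $P_Q$ for the metric projection onto a closed convex set $Q$. Differentiable means Fréchet differentiable.

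**Definition 1.** An operator $S$ is *$\tau$-demicontractive*, where $\tau\in[0,1)$, if $\operatorname{Fix}(S)\ne\emptyset$ and

$$\langle x-Sx,x-z\rangle\ge\tfrac{1-\tau}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }z\in\operatorname{Fix}(S).\tag{3}$$

We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Lemma 1** ([6,7])**.** *If $S$ is $\tau$-demicontractive, then $\operatorname{Fix}(S)$ is closed and convex. For $z\in\operatorname{Fix}(S)$ and $\lambda\in(0,1-\tau)$,*

$$\|S_\lambda x-z\|^2\le\|x-z\|^2-\lambda(1-\tau-\lambda)\|x-Sx\|^2.$$

**Lemma 2** ([16])**.** *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-\gamma_k)s_k+\gamma_kb_k$, where $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\limsup b_k\le0$. Then $s_k\to0$.*

**Definition 2.** The data of (1) and (2) are *admissible* if $\Gamma\neq\emptyset$ and the following hypotheses of [7] hold.

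1. The operators $U,S_i,T_j$ are demicontractive with constants $\kappa,\eta_i,\mu_j$, and $I-U$, $I-S_i$, $I-T_j$ are demiclosed at zero.
2. The map $g:H_1\to H_1$ is a contraction with constant $\gamma<1$.
3. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
4. For some $\delta>0$, $\lambda_n\in(\delta,1-\kappa-\delta)$ and $\beta_n\in(\delta,1-\max_i\eta_i-\delta)$.

**Definition 3.** A map $F:D\to H_2$ is *linear-fractional* if

$$F(x)=\frac{Ax+b}{d(x)},\qquad d(x)=\langle c,x\rangle+c_0>0\ \text{ on }D,$$

where $A$ is bounded and linear. Its *distortion* is $\Delta(F)=\sup_Dd/\inf_Dd\in[1,\infty]$.

**Lemma 3.** *Let $F$ be linear-fractional. Then*

$$F'(x)(x-z)=\frac{d(z)}{d(x)}\big(F(x)-F(z)\big)\quad\text{for all }x,z\in D.\tag{4}$$

*On bounded subsets of $C$, the functions $1/d$, $F$ and $F'$ are bounded. The map $F$ is weakly sequentially continuous on $C$, and $\Gamma$ is closed and convex.*

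**Proof.** We have $F'(x)h=(Ah-\langle c,h\rangle F(x))/d(x)$. Substituting $A(x-z)=d(x)F(x)-d(z)F(z)$ gives (4). The weakly continuous function $d$ has a positive minimum on each nonempty intersection of $C$ with a closed ball, which gives the bounds. Weak sequential continuity is clear from the formula for $F$. Finally, $F$ is continuous and maps segments onto segments, so Lemma 1 gives the claim about $\Gamma$. □

By (4), a nonconstant $F$ determines $d$ up to a positive factor, so $\Delta(F)$ is well defined.

**Definition 4.** A *test problem* is a consistent instance of (1) and (2) of the following form.

- $U=S_i=I$, and $g$ is constant.
- $C$ is compact and has dimension at most two.
- $M=2$, and $T_j=2P_{Q_j}-I$ with $\mu_j=0$, where $Q_1,Q_2$ are closed half-spaces, possibly equal.

The algorithm *passes the tests*, for a given sequence $\{\alpha_n\}$, if $\{x_n\}$ has a cluster point in $\Gamma$ for every test problem and every $x_1\in C$.

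The operators of a test problem are nonexpansive, so they satisfy the first condition of Definition 2. Suppose the current half-space is $\{y:\langle v,y\rangle\le\xi\}$, and put $f=\langle v,F(x_n)\rangle-\xi$. If $f>0$ and $B(x_n)^*v\ne0$, then

$$a_n=x_n-\theta f\,\frac{B(x_n)^*v}{\|B(x_n)^*v\|^2}.\tag{5}$$

Otherwise $a_n=x_n$.

The next lemma isolates what the convergence proof needs from the step $x_n\mapsto a_n$.

**Lemma 4.** *Let the data be admissible, let $F$ be weakly sequentially continuous on $C$, and let $\Gamma$ be closed and convex. Let $z$ be the fixed point of the contraction $P_\Gamma g$. Suppose that the points $a_n$ in (2) are chosen by any rule with these properties:*

1. *There is $\sigma>0$ with $\|a_n-z\|^2\le\|x_n-z\|^2-\sigma\|a_n-x_n\|^2$ for all $n$.*
2. *If $\{x_n\}$ is bounded, then $\|r_n\|=O(\|a_n-x_n\|)$.*

*Then $x_n\to z$. The same holds if each $T_j$ has its own map $F_j$.*

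**Proof.** Put $u_n=U_{\lambda_n}a_n$ and $v_n=(1-\beta_n)y_n+\beta_nS_ny_n$. By Lemma 1,

$$\|x_{n+1}-z\|\le\|y_n-z\|\le\big(1-(1-\gamma)\alpha_n\big)\|x_n-z\|+\alpha_n\|g(z)-z\|.\tag{6}$$

Hence all the sequences are bounded. Below, $L$ denotes constants independent of the indices. Let

$$q_n=\|a_n-x_n\|^2+\|a_n-Ua_n\|^2+\|y_n-S_ny_n\|^2+\|x_{n+1}-v_n\|^2 .$$

We use property 1, Lemma 1, the identity $y_n=u_n+\alpha_n(g(x_n)-u_n)$ and the firm nonexpansiveness of $P_C$. They give $\sigma_1>0$ such that

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\sigma_1q_n+2\alpha_n\langle g(x_n)-u_n,u_n-z\rangle+L\alpha_n^2.\tag{7}$$

Split the indices into consecutive blocks of length $\max\{N,M\}$. Let $\xi_k$ be the first iterate of block $k$, and put $s_k=\|\xi_k-z\|^2$. Let $\bar\alpha_k$ and $\bar q_k$ be the sums of $\alpha_n$ and $q_n$ over the block. All points $x_n,a_n,u_n,y_n$ of the block lie within $L(\bar q_k^{1/2}+\bar\alpha_k)$ of $\xi_k$. Moreover,

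$$\langle g(\xi_k)-\xi_k,\xi_k-z\rangle\le-(1-\gamma)s_k+\langle g(z)-z,\xi_k-z\rangle .$$

Summing (7) over the block therefore gives

$$s_{k+1}\le(1-\gamma_k)s_k+\gamma_k\Big(b_k-\frac{\sigma_1\bar q_k}{\gamma_k}\Big),\tag{8}$$

where

$$\gamma_k=2(1-\gamma)\bar\alpha_k,\qquad b_k=\frac{\langle g(z)-z,\xi_k-z\rangle+L(\bar q_k^{1/2}+\bar\alpha_k)}{1-\gamma}.$$

The sequence $\{b_k\}$ is bounded. Suppose that $b_k-\sigma_1\bar q_k/\gamma_k\ge\epsilon>0$ along a subsequence. Then $\bar q_k\to0$ along it, and we may assume that $\xi_k\rightharpoonup p\in C$. All points of these blocks converge weakly to $p$, and each operator is used in each block. Property 2, the weak continuity of $F$ and demiclosedness give $p\in\Gamma$. Consequently

$$(1-\gamma)b_k\to\langle g(z)-z,p-z\rangle\le0,$$

which is a contradiction. Lemma 2, applied to (8) for large $k$, gives $s_k\to0$, and then (6) gives $x_n\to z$. The argument treats each $j$ separately, so the last assertion follows too. □

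## 3. Main Results

We begin with a necessary condition. It assumes no smoothness of $F$ and no relation between $F$ and $B$.

**Theorem 1.** *Let $F:D\to H_2$ be continuous, with $F(D)$ not contained in a line. Let $B(x)$, $x\in D$, be arbitrary bounded linear operators. If algorithm (2) passes the tests for some sequence $\{\alpha_n\}\subset(0,1)$, then $F$ is linear-fractional, and $B(x)$ is a positive multiple of $F'(x)$ for every $x\in D$.*

**Proof.** *Step 1.* We claim that for $x,y\in D$,

$$F(y)\ne F(x)\ \Longrightarrow\ B(x)(y-x)\text{ is a positive multiple of }F(y)-F(x).\tag{9}$$

If this fails, there is $v\in H_2$ with

$$\langle v,F(x)-F(y)\rangle>0\quad\text{and}\quad\langle B(x)^*v,x-y\rangle\le0.$$

Take $C=[y,x]$, $Q_1=Q_2=\{w:\langle v,w-F(y)\rangle\le0\}$, $g\equiv x$ and $x_1=x$. Then $y\in\Gamma$ and $x\notin\Gamma$. If $x_n=x$, then (5) gives $y_n=x-tB(x)^*v$ with $t\ge0$. Thus $\langle y_n-x,y-x\rangle\le0$, and $x_{n+1}=P_Cy_n=x$. The sequence is constant and the test fails. This proves (9).

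*Step 2.* By (9), $F(D)\subset F(x)+\operatorname{ran}B(x)$. Hence each $B(x)$ has rank at least two.

Each level set of $F$ is nowhere dense. Indeed, it is closed in $D$. If it contained a ball $O$, we could choose $x$ outside the level set. By (9), $B(x)$ would map the open set $O-x$ into a line through the origin, and its rank would be at most one.

*Step 3.* Fix any $x\in D$. After translating both spaces, we may assume that $0\in D$ and $F(0)=0\ne F(x)$. Put $A=B(0)$. By (9),

$$Ay=p(y)F(y)\quad\text{with }p(y)>0,\quad\text{whenever }F(y)\ne0.$$

Let $P$ be the orthogonal projection of $H_2$ onto $F(x)^\perp$. Then $PB(x)x=0$ by (9), and $PA\ne0$ by Step 2. The set

$$G=\{y\in D:\ F(y)\notin\{0,F(x)\},\ PAy\ne0\}$$

is dense in $D$. For $y\in G$, write $B(x)(y-x)=q(y)(F(y)-F(x))$ with $q(y)>0$. Applying $P$ gives

$$PB(x)y=\frac{q(y)}{p(y)}\,PAy.\tag{10}$$

For each $v$, the functionals $\langle v,PB(x)\,\cdot\rangle$ and $\langle v,PA\,\cdot\rangle$ thus have the same sign on a dense subset of a neighborhood of $0$. They are therefore positive multiples of each other. So $(PB(x))^*$ and $(PA)^*$ have the same kernel and are proportional on every vector. Comparing their values on sums of two vectors shows that the factor is constant. Hence $PB(x)=\tau PA$ for some $\tau>0$, and there is $c\in H_1$ with

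$$B(x)y=\tau\big(Ay-\langle c,y\rangle F(x)\big)\quad\text{for all }y\in H_1.\tag{11}$$

*Step 4.* For $y\in G$, equation (10) gives $q(y)=\tau p(y)$. Inserting (11) into the definition of $q(y)$, we get

$$p(y)F(y)-p(x)F(x)-\langle c,y-x\rangle F(x)=p(y)\big(F(y)-F(x)\big).$$

Therefore $p(y)=d(y)$ on $G$, where $d(y):=p(x)+\langle c,y-x\rangle$. By continuity, $d(y)F(y)=Ay$ and $d(y)\ge0$ on $D$. Since $D$ is open and $d(x)>0$, we have $d>0$ on $D$. Thus $F$ is linear-fractional, and (11) says that $B(x)=\tau d(x)F'(x)$. □

We can now give the characterization. For the step of [7], where $\theta=1$, the threshold is $2$.

**Theorem 2.** *Let $F:D\to H_2$ be differentiable, with $F(D)$ not contained in a line. Let $B=F'$ and $\theta\in(0,2)$. The following are equivalent.*

(a) *For all admissible data and all $x_1\in C$, the set $\Gamma$ is closed and convex, and the sequence (2) converges strongly to the fixed point of $P_\Gamma g$.*

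(b) *Algorithm (2) passes the tests for at least one sequence $\{\alpha_n\}\subset(0,1)$.*

(c) *$F$ is linear-fractional and $\Delta(F)\le2/\theta$.*

**Proof.** Clearly (a) implies (b).

*(c) implies (a).* By Lemma 3, the set $\Gamma$ is closed and convex. Let $z=P_\Gamma g(z)$. By (3) and (4),

$$\langle w_n,x_n-z\rangle\ge\frac{d(z)}{d(x_n)}\,\frac{1-\mu_n}{2}\,\|r_n\|^2.\tag{12}$$

In particular, $w_n\ne0$ whenever $r_n\ne0$. Expanding the square, we obtain

$$\|a_n-z\|^2\le\|x_n-z\|^2-\Big(\frac{2d(z)}{\theta d(x_n)}-1\Big)\|a_n-x_n\|^2.$$

If $d$ is constant, the coefficient equals $2/\theta-1>0$. Otherwise $d(z)>\inf_Dd$, because $D$ is open, and (c) shows that the coefficient is at least $d(z)/\inf_Dd-1>0$. So property 1 of Lemma 4 holds. Property 2 follows from $\|w_n\|\le\|F'(x_n)\|\|r_n\|$ and Lemma 3. Hence $x_n\to z$.

*(b) implies (c).* By Theorem 1, $F$ is linear-fractional. Suppose that $\Delta(F)>2/\theta$. We construct a test problem on which the algorithm fails for every sequence $\{\alpha_n\}$.

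*Step 1: the data.* Choose $z,x\in D$ with $\theta d(x)>2d(z)$ and $F(x)\ne F(z)$. After translations and a scaling of $d$, we have

$$z=0,\qquad F(y)=\frac{Ay}{d(y)},\qquad d(y)=1+\langle c,y\rangle,\qquad\theta d(x)>2,\qquad Ax\ne0.$$

Since $A$ has rank at least two, its range contains a vector $v\neq0$ orthogonal to $Ax$. Scale $v$ so that $e=A^*v$ is a unit vector. Then $e\perp x$ and $\langle v,Ae\rangle=1$, so $Ax$ and $Ae$ are linearly independent.

Put $h=\|x\|$, and write the points of the plane $\Pi=\operatorname{span}\{x,e\}$ as $y=sx/h+te$. Choose $v_0$ with $\langle v_0,Ax\rangle=h$ and $\langle v_0,Ae\rangle=0$. Fix $h_0\in(0,h)$ such that $\theta d>2$ on the segment $[h_0x/h,x]$. Fix $L$ such that

$$|1-\theta|(L+h)+h<L.$$

For small $k>0$, define $v_\pm=\pm v+kv_0$ and

$$Q_\pm=\{w:\langle v_\pm,w\rangle\le0\},\qquad C=\{y\in\Pi:\ s\ge0,\ |t|\le Lk,\ \|y\|\le h\}.$$

Then $C\subset D$ for small $k$. On $\Pi$ we have $\langle v_\pm,Ay\rangle=\pm t+ks$, so $\Gamma=\{0\}$. Take $g\equiv x$ and $x_1=x$. We show that the iterates never leave the compact set

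$$E=\{y\in C:\|y\|\ge h_0\}.$$

All $O(k)$ terms below are uniform in $y\in E$.

*Step 2: one step toward a half-space.* Let $y\in E$ and $\ell=\pm t+ks$. Suppose first that $\ell>0$. Then $\ell\le(L+h)k$, and $F'(y)^*v_\pm=\nu/d(y)$, where

$$\nu=A^*v_\pm-\frac{\ell}{d(y)}\,c=\pm e+O(k),\qquad\langle\nu,y\rangle=\frac{\ell}{d(y)}.$$

By (5), the step leads to $a=y-\theta\ell\nu/\|\nu\|^2$. Let $\bar a=P_\Pi a$ have coordinates $(\bar s,\bar t)$. For small $k$,

$$\|\bar a\|^2=\|y\|^2+\theta\ell^2\Big(\theta-\frac{2}{d(y)}+O(k)\Big)\ge\|y\|^2.$$

Moreover,

$$\pm\bar t=(1-\theta+O(k))\ell-ks,\qquad\bar s=s+O(k)\ge h_0-O(k).$$

By the choice of $L$, and since $h>h_0$, it follows for small $k$ that

$$\|\bar a\|\ge h_0,\qquad|\bar t|\le Lk,\qquad\langle\bar a,x\rangle=h\bar s\ge h_0^2.\tag{13}$$

If $\ell\le0$, then $\bar a=y$, and (13) holds as well.

*Step 3: viscosity and projection.* Let $\alpha\in[0,1]$ and $\bar y=\alpha x+(1-\alpha)\bar a$. By (13), $\|\bar y\|\ge h_0$, and $\bar y$ lies in the half-strip $\{s\ge0,\ |t|\le Lk\}$. This half-strip is convex and contains $0$. Hence

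$$P_C\big(\alpha x+(1-\alpha)a\big)=P_C\bar y=\min\{1,h/\|\bar y\|\}\,\bar y\in E.$$

So $x_n\in E$ for all $n$, while $E\cap\Gamma=\emptyset$. This contradicts (b). □

The bound on the distortion is needed because the step linearizes $F$. A linear-fractional map pulls half-spaces back to half-spaces exactly, and this leads to the following correction.

**Theorem 3.** *Let $F$ be any linear-fractional map on $D$, let $\theta\in(0,2)$, and let the data be admissible. In algorithm (2), take*

$$w_n=F'(x_n)^*r_n+\frac{(1-\mu_n)\|r_n\|^2}{2d(x_n)}\,c.\tag{14}$$

*Then $\{x_n\}$ converges strongly to the fixed point of $P_\Gamma g$. The same holds if each $T_j$ has its own linear-fractional map $F_j$.*

**Proof.** Let $z=P_\Gamma g(z)$ and $e_n=(1-\mu_n)\|r_n\|^2/2$. By (12),

$$\langle w_n,x_n-z\rangle\ge\frac{d(z)}{d(x_n)}e_n+\frac{d(x_n)-d(z)}{d(x_n)}e_n=e_n.$$

Hence property 1 of Lemma 4 holds with $\sigma=2/\theta-1$. Suppose that $\{x_n\}$ is bounded. By (3),

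$$\|r_n\|\le\frac{2\|F(x_n)-F(z)\|}{1-\mu_n},$$

so $\{r_n\}$ is bounded. Lemma 3 then gives $\|w_n\|=O(\|r_n\|)$, which is property 2. □

Could an entirely different method handle other maps? We measure this by the number of operator evaluations.

Fix $F$, a bounded closed convex set $C\subset D$ with nonempty interior, the numbers $N,M$, and an upper bound $\mu<1$ for all demicontractivity constants. An *$\varepsilon$-solution* of (1) is a point $x\in C$ at which all of

$$\|x-Ux\|,\qquad\|x-S_ix\|,\qquad\|F(x)-T_jF(x)\|$$

are at most $\varepsilon$. A method knows $F$ and $C$ completely. It may randomize and compute without limit, but it learns about $U,S_i,T_j$ only by evaluating them at points of its choice. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which some method returns an $\varepsilon$-solution, with probability at least $1/2$, on every consistent instance.

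**Definition 5.** A $C^2$ map $F$ *bends $k$ directions* at $x$ if there are a $k$-dimensional subspace $V$ and a unit vector $v$ such that $F'(x)$ is injective on $V$, $v\perp F'(x)V$, and

$$\langle v,F''(x)(e,e)\rangle>0\quad\text{for all }e\in V\setminus\{0\}.$$

**Theorem 4.** *Let $H_1=\mathbb R^m$ and $H_2=\mathbb R^l$, and let $F$ be of class $C^2$. The following hold as $\varepsilon\to0$, with constants depending on $F,C,N,M,\mu$.*

1. *Always $\mathcal N(\varepsilon)=O(\varepsilon^{-m/2}\log(1/\varepsilon))$. If $F$ is linear-fractional, then $\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$.*
2. *If $F$ bends $k\geq1$ directions at an interior point of $C$, then $\mathcal N(\varepsilon)\ge c_1\varepsilon^{-k/2}$ for some $c_1>0$. This holds even when all the operators are metric projections.*
3. *If $F$ is real analytic, $F(D)$ is not contained in a line, and $F$ is not linear-fractional, then $\mathcal N(\varepsilon)\ge c_1\varepsilon^{-1/2}$ for some $c_1>0$.*

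**Proof.** *Part 1.* Let $z\in\Gamma$, and let $K\subset C$ be a convex body containing $z$. Suppose that $x\in K$ is not an $\varepsilon$-solution. Under either of the conditions below, one evaluation of each operator produces a vector $w\ne0$ with

$$\langle w,x-z\rangle\ge c_2\varepsilon\|w\|,\tag{15}$$

where $c_2>0$ is a constant. If the large residual belongs to $U$ or some $S_i$, take $w$ to be that residual and use (3). If it is $r=(I-T_j)F(x)$, take $w=F'(x)^*r$.

- If $F$ is linear-fractional, (15) follows from (12), with $K=C$.
- For general $F$, assume that $\operatorname{diam}K\le c_3\sqrt\varepsilon$ with $c_3$ small. Taylor's formula and (3) give
$$\langle w,x-z\rangle\ge\tfrac{1-\mu}{2}\|r\|^2-O(\|x-z\|^2)\|r\|\ge\tfrac{1-\mu}{4}\|r\|^2,$$
and (15) follows.

Starting from $K$, evaluate the operators at the centroid $x$ of the current body. Stop if $x$ is an $\varepsilon$-solution. Otherwise keep the part where $\langle w,y-x\rangle\le0$. By Grünbaum's inequality [17], a half-space whose boundary passes through the centroid contains at most the fraction $1-\exp(-1)$ of the volume. By (15), no point of $K$ within $c_2\varepsilon$ of $z$ is removed. For small $\varepsilon$, these points have volume at least $(c_2\varepsilon/\operatorname{diam}C)^m\operatorname{vol}K$. So the procedure stops within $O(\log(1/\varepsilon))$ rounds.

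This proves the linear-fractional bound. For general $F$, cover $C$ by $O(\varepsilon^{-m/2})$ small convex bodies and run the procedure on each for that number of rounds. It succeeds on a body containing $z$.

*Part 2.* Let $x_0,V,v$ be as in Definition 5, and let $W=F'(x_0)V$. For $y\in H_2$, put

$$s(y)=P_W(y-F(x_0)),\qquad t(y)=\langle v,y-F(x_0)\rangle.$$

By the inverse function theorem, there is a small closed ball $\Sigma\subset C\cap(x_0+V)$, centered at $x_0$, with the following properties. In the coordinates $(s,t)$, the set $F(\Sigma)$ lies on the graph of a $C^2$ function $\varphi$, defined on a closed ball $J\subset W$. The Hessian of $\varphi$ is uniformly positive definite on $J$, and $s(F(\Sigma))$ contains a ball $J_0$.

Let $\chi:W\to[0,1]$ be a smooth function with $\chi(0)=1$ that vanishes outside the open unit ball. For small $\omega>0$, put $h=L\sqrt\omega$. Choose $n\ge c_4\omega^{-k/2}$ disjoint balls of radius $h$ in $J_0$, with centers $s_1,\dots,s_n$. Define

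$$\psi_0=\varphi+\omega,\qquad\psi_i(s)=\psi_0(s)-\omega\chi\Big(\frac{s-s_i}{h}\Big),$$

$$Q_i=\{y:\ s(y)\in J,\ t(y)\ge\psi_i(s(y))\}\qquad(0\le i\le n).$$

For a large fixed $L$, all the functions $\psi_i$ and $\min\{\psi_i,\psi_j\}$ are convex, and their Lipschitz constants are bounded independently of $\omega$. Thus, for distinct $i,j\ge1$, the set $Q_i\cup Q_j$ is convex and $Q_i\cap Q_j=Q_0$.

In instance $i\ge1$, let $S_1=P_\Sigma$ and $T_1=P_{Q_i}$, and let all other operators be the identity. The instance is consistent, because $\psi_i(s_i)=\varphi(s_i)$.

Let $x$ be an $\varepsilon$-solution of instance $i$, and put $s'=s(F(P_\Sigma x))$. Then $F(P_\Sigma x)$ is within $O(\varepsilon)$ of $Q_i$, so

$$\psi_i(s')-\varphi(s')\le c_5\varepsilon.$$

Take $\omega=2c_5\varepsilon$. Then $s'$ must lie in the $i$th ball. Hence no point is an $\varepsilon$-solution of two different instances.

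Next, for each $y$ there is at most one $i$ with $P_{Q_i}y\ne P_{Q_0}y$. Suppose that $i$ and $j$ both have this property. Then $P_{Q_i}y$ and $P_{Q_j}y$ are both strictly closer to $y$ than $Q_0$ is, and so is the whole segment between them. This segment lies in $Q_i\cup Q_j$ and is connected. It therefore meets $Q_i\cap Q_j=Q_0$, which is a contradiction.

Fix the random choices of a method that makes $q$ evaluations, and run it with $T_1=P_{Q_0}$. The same run occurs in all but at most $q$ of the instances, and its output solves at most one instance. The success probability, averaged over $i$, is thus at most $(q+1)/n$. Hence $q\ge n/2-1$, which proves Part 2.

*Part 3.* Suppose that $F$ bends no direction at any interior point of $C$. Then $F'(x)e$ and $F''(x)(e,e)$ are linearly dependent for all such $x$ and all $e$. By analyticity, this holds for all $x\in D$, and $F$ maps every segment into a line. So $F'(x)(y-x)$ and $F(y)-F(x)$ are linearly dependent for all $x,y\in D$.

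Translate so that $F(0)=0$ and $A=F'(0)\ne0$. On the dense open set where $Ay\ne0$, we have $F(y)=q(y)Ay$ with $q$ smooth. In particular, $A$ has rank at least two. Choose $x$ with $Ax\ne0$ and $q(x)\ne0$. Then

$$F(y)-F(x)=q(y)Ay-q(x)Ax,$$

$$F'(x)(y-x)=q(x)Ay+\big(\langle\nabla q(x),y-x\rangle-q(x)\big)Ax.$$

When $Ax$ and $Ay$ are independent, the determinant of the coefficients must vanish. This gives $q(y)d(y)=1$, where

$$d(y)=\frac{q(x)-\langle\nabla q(x),y-x\rangle}{q(x)^2}.$$

By density, $d(y)F(y)=Ay$ on $D$. If $d$ vanished somewhere in $D$, then $A$ would vanish on an open piece of a hyperplane and would have rank at most one. Hence $d$ has constant sign, and $F$ is linear-fractional. This contradicts the hypothesis, so Part 2 applies with $k=1$. □

We close the section with some remarks on the scope of these results.

**Remark 1.** The implication from (c) to (a) in Theorem 2 does not use the assumption on the range. With $F=A$, $D=C=H_1$ and $\theta=1$, it gives Theorem 1 of [7]. Theorem 3 also reduces to that result when $c=0$.

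**Remark 2.** The assumption on the range cannot be dropped from Theorems 1 and 2. Let $F(x)=\phi(\langle a,x\rangle)b$, where $\phi$ is any $C^1$ function with $1\le\phi'\le3/2$. Then $F'(x)(x-z)=p\,(F(x)-F(z))$ with $p\ge2/3$, and Lemma 4 gives convergence for $\theta=1$. We do not classify the maps with range in a line.

**Remark 3.** The tangential cone condition of [10,11] holds near every point at which a $C^1$ map has a derivative that is bounded below. There is no such local theory for problem (1). Theorem 1 applies on arbitrarily small balls and to arbitrarily small nonlinearities.

**Remark 4.** The map $F_\delta(x)=(x,\delta\|x\|^2)$, with $0<\delta\le1$, bends all $m$ directions. Hence the general upper bound in Theorem 4 is sharp up to the logarithm.

In infinite dimensions the contrast is greater. Let $C$ be the unit ball. For linear-fractional $F$, inequality (15) shows that the steps $x\mapsto P_C(x-c_2\varepsilon w/\|w\|)$ reach an $\varepsilon$-solution in $O(\varepsilon^{-2})$ rounds. For $F_\delta$, use the construction of Part 2 with $\Sigma=J=C$, $h=1/4$, a radial $\chi$, and centers $s_i=e_i/2$, where $\{e_i\}$ is an orthonormal sequence. Take $\omega$ to be a small multiple of $\delta$. This gives infinitely many instances, so $\mathcal N(\varepsilon)=\infty$ for all $\varepsilon$ below a fixed multiple of $\delta$.

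## 4. Applications

### 4.1. Maps Defined on the Whole Space and Unmatched Adjoints

When $D=H_1$, the projection $P_C$ can be omitted, as it is in [7].

**Theorem 5.** *Let $F:H_1\to H_2$ be continuous, with range not contained in a line. Suppose that algorithm (2), with $C=H_1$, converges weakly to a point of $\Gamma$ for all admissible data and all starting points. Then $F(x)=Ax+b$ for a bounded linear operator $A$, and each $B(x)$ is a positive multiple of $A$.*

**Proof.** A test problem with constraint set $C'$ is reproduced by taking $C=H_1$, $N=1$, $S_1=2P_{C'}-I$ and $\beta_n=1/2$. So Theorem 1 applies. An affine function that is positive on $H_1$ is constant. □

In particular, suppose that $A$ has rank at least two and that $A^*$ in [7] is replaced by an approximate adjoint. Unless this operator is a positive multiple of $A^*$, the algorithm fails on some consistent problem, however small the error in the adjoint.

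### 4.2. Nonlinear Multiple-Sets Split Feasibility Problem

Let $S_i=P_{C_i}$ and $T_j=P_{Q_j}$ for closed convex sets $C_i$ and $Q_j$. Take $\mu_j=0$ and $\theta=1$, as in Theorem 3 of [7], and let $B=F'$.

**Theorem 6.** *Let $F:D\to H_2$ be differentiable, with range not contained in a line. This algorithm converges strongly to a solution, for all admissible data of this form and all starting points in $C$, if and only if $F$ is linear-fractional and $\Delta(F)\le4$.*

**Proof.** The step for $P_{Q_j}$ with $\theta=1$ equals the step for $2P_{Q_j}-I$ with $\theta=1/2$. Under this identification, all test problems are of the present form. Apply Theorem 2. □

### 4.3. Triangulation from Several Views

A pinhole camera is a linear-fractional map $F_j(x)=(A_jx+b_j)/d_j(x)$, where $d_j(x)=\langle c_j,x\rangle+c_{0,j}$ is the depth of the point $x$. Triangulation with bounded image errors asks for a point $x$ whose images lie in given closed convex sets $Q_j$; see [18].

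Let $C$ be a closed convex set on which all depths are positive. Apply Theorem 3 with $T_j=2P_{Q_j}-I$, $\mu_j=0$ and $\theta=1$. Writing $j$ for the current index and $p_n=P_{Q_j}F_j(x_n)$, the corrected step becomes

$$a_n=x_n-\frac{d_j(x_n)\|\bar r_n\|^2}{\|\bar w_n\|^2}\,\bar w_n,\qquad\bar r_n=F_j(x_n)-p_n,\qquad\bar w_n=A_j^*\bar r_n-\langle\bar r_n,p_n\rangle c_j .$$

The uncorrected step has $F_j(x_n)$ in place of $p_n$ in the last inner product. With this one change, the algorithm converges for every consistent problem, without knowledge of the norms $\|A_j\|$ or of any bounds on the depths.
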